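# Latent Variable Discovery, Optimal Transport and the Distance to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycentric factor discovery selects the latent variable whose removal by optimal transport leaves the least variance. This problem is solved for stationary time series and random fields of finite variance, when the latent variable has a budget of $R$ nats per site. As $R\to0$, the explained variance converges to the squared transport distance from the data to the fields that can be generated from i.i.d. noise. The value of the best cheap latent variable therefore equals the error of the best convolutional generator. For ergodic aperiodic data, the optimum at every rate is approached by an invertible, translation-equivariant recoding into a finite-valued latent field and an independent barycenter isomorphic to an i.i.d. field. This yields a metrically optimal form of Austin's weak Pinsker theorem. Further results determine exactly when the principle agrees with autoencoders at vanishing rate, and show that it recovers hidden classes even when their means coincide.

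## 1 Introduction

Many data sets consist of long signals $x=(x_v)$, where $v$ is a time or a pixel. Part of their variability comes from a small amount of hidden information, such as the season in a temperature record or the material shown in a texture. Another part is produced afresh at every location.

One can try to isolate the first part by discovering a latent variable $z$. Yang and Tabak [20] propose to transport all conditional distributions $\rho(x|z)$ to their barycenter, and to choose the $z$ that makes the barycenter's variance smallest. They prove that the variance removed equals the transport cost. They also observe that an unrestricted $z$ removes everything, and that their objective resembles the loss of an autoencoder without being equivalent to it. This leaves open what a restricted $z$ discovers, and what remains in the barycenter.

One can instead try to reproduce the second part, by applying a translation-equivariant map, such as a convolutional network, to independent random inputs. Some stationary distributions cannot be approximated in this way, however large the network. One then wants to know the smallest possible error.

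This paper shows that the two questions have the same answer. For every stationary distribution of finite variance,
$$
\begin{array}{c}\text{variance explained by the best}\\ \text{latent variable of vanishing rate}\end{array}
\;=\;
\begin{array}{c}\text{squared transport error of the best}\\ \text{generator fed with i.i.d. noise.}\end{array}
\tag{1}
$$
No mixing, smoothness or model assumption is needed.

### 1.1 Related work

Factor discovery through barycenters originates with Tabak and Trigila [18] and was developed in [19, 20]. When the conditionals differ only by translations, it reduces to $k$-means, principal components or principal surfaces [18]. The conditionals in this paper are unrestricted.

The fields that can be generated from i.i.d. noise are the Bernoulli processes of Ornstein's theory [15, 16]. That theory characterizes them by concentration properties, namely extremality and almost blowing-up; see [14] and [3, §12]. In our language, these results say in essence that the two sides of (1) vanish together. Identity (1) gives the exact value when they do not.

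The right side of (1) is Gray's simulation problem [7] with unlimited randomness. Gray solved the rate-limited problem for sources that are themselves Bernoulli. For other sources the distortion-rate function gives only a lower bound [12, §II.G], which tends to zero as the supply of randomness grows.

Austin [3] proved that every free ergodic system is the product of a Bernoulli system and a system of arbitrarily small entropy. His theorem does not compare the Bernoulli factor with the original process in any metric. We use it as an input, and rearrange the Bernoulli factor until it is nearly optimal for transport. The closest earlier results approximate a coupling with a Bernoulli process by a factor map, provided that process has no more entropy than the data [15, 5].

Several of our tools are classical. The sequential coupling below is Marton's [13], and its use on blocks follows the idea of almost block independence [17]. We also use soft covering (see [6]) and the conversion of block codes into stationary codes [8].

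### 1.2 Sketch of the approach

Suppose first that the data are generated from noise. Conditioning on a label of small rate barely changes the law of the inputs, since product measures are concentrated. Resampling a few inputs then restores independence from the label. So cheap labels explain almost nothing about noise, and the triangle inequality gives "$\le$" in (1).

For the converse, cut the lattice into large tiles and reveal the data one tile at a time. The earlier tiles carry little information per site about the next one, so *they form a cheap label for it*. Transporting each tile to the barycenter for this label makes it independent of all earlier tiles. The transported tiles are i.i.d., and so they define a generator. Its error is the variance explained by that label.

To obtain deterministic and invertible maps, we start from Austin's splitting into a latent field and an i.i.d. field. Inside each tile, we permute the configurations of the i.i.d. field in a way that depends on the latent field. Permutations within a type class preserve independence and lose no information. We show that they also approach the optimal transport cost.

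Section 2 states the duality. Section 3 gives the maps and the comparison with autoencoders. Section 4 works out test cases, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2 Theoretical foundation

### 2.1 Preliminaries

For a random vector $A$, write $\|A\|^2=\mathbb E|A|^2$ and $\operatorname{Var}A=\|A-\mathbb EA\|^2$. Laws are denoted by $\mathcal L$, entropy by $H$ and mutual information by $I$. A *label* is a random variable with values in a Polish space. Probability spaces are enlarged whenever needed.

Fix $m,d\ge1$. A *field* is a stationary family $X=(X_v)_{v\in\mathbb Z^m}$. It is a *data field* if $X_0\in\mathbb R^d$ and $\|X_0\|<\infty$. It is *free*, or aperiodic, if almost surely no nonzero translation fixes it. Put $\Lambda_n=\{0,\dots,n-1\}^m$. We abbreviate $\Lambda=\Lambda_n$ and write $X_\Lambda=(X_v)_{v\in\Lambda}$.

A *factor* of $X$ is its image under a measurable map that commutes with translations. Two fields are *isomorphic* if an almost surely invertible such map sends one law to the other. The entropy of a finite-valued field is
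$$h(Z)=\lim_n H(Z_\Lambda)/|\Lambda|=\inf_n H(Z_\Lambda)/|\Lambda|.$$
The entropy of a general field is the supremum over its finite-valued factors.

**Definition 1 (Noise).** A field is *noise* if it has the law of a factor of an i.i.d. field. The squared distance from a data field $X$ to noise is
$$
\Delta(X)=\inf\big\{\|X_0-Y_0\|^2:\ (X,Y)\text{ jointly stationary},\ Y\text{ noise}\big\}.
$$

The underlying metric is the per-site Wasserstein distance of [9]. Factors can be approximated in $L^2$ by maps with a finite window, so the infimum is unchanged if generators must have a finite receptive field.

### 2.2 Explained variability

For a square-integrable vector $A$ and a label $U$, define
$$
C(A|U)=\min_\mu\ \mathbb E\,W_2^2\big(\mathcal L(A|U),\mu\big)=\min\big\{\|A-Y\|^2:\ Y\text{ independent of }U\big\}.
\tag{2}
$$
By [20, Theorems 1 and 3], the two minima are attained and equal, and $C(A|U)=\operatorname{Var}A-\operatorname{Var}\mu$ for a minimizer $\mu$, the barycenter.

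**Definition 2 (Factor discovery at rate $R$).** For $R>0$, let
$$
\mathcal E_n(R)=\frac1{|\Lambda|}\sup\big\{C(X_\Lambda|U):\ I(X_\Lambda;U)\le R|\Lambda|\big\}.
$$

This is a convex optimization problem in the law of the random measure $\mathcal L(X_\Lambda|U)$: the constraints are linear, and the objective is a minimum of linear functionals. Theorem 2 connects it to the problem with finitely many labels posed in [20].

### 2.3 Duality with generative modeling

**Theorem 1 (Well-posedness and duality).** Let $X$ be any data field.

1. For $R>0$, the limit $\mathcal E(R)=\lim_n\mathcal E_n(R)$ exists and equals $\sup_n\mathcal E_n(R)$. It is concave and nondecreasing in $R$.

2. For $R>0$,
$$
\mathcal E(R)=\inf_{Y\text{ noise}}\ \limsup_{n}\ \sup_{I(X_\Lambda;U)\le R|\Lambda|}\ \frac{\mathbb E\,W_2^2\big(\mathcal L(X_\Lambda|U),\mathcal L(Y_\Lambda)\big)}{|\Lambda|}.
\tag{3}
$$

3. The limit $\mathcal E(0+)=\lim_{R\downarrow0}\mathcal E(R)$ satisfies
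$$
\boxed{\ \mathcal E(0+)=\Delta(X).\ }
$$

*Proof.* See Appendix C. ∎

**Remark 1.** Part 2 says that the barycenter can be fixed before the label is chosen, and can be taken to be noise. Part 3 is identity (1). Every generator bounds what cheap labels can explain, cheap labels bound the error of every generator, and both bounds are tight.

## 3 Design of the maps

### 3.1 Label, transport and inverse transport maps

The BaryNet architecture of [20] has a label map $z(x)$, a transport map $T(x,z)$ and an inverse $S(y,z)$. For fields, all three should commute with translations. Given a jointly stationary pair $(X,Z)$, the transport cost per site is
$$
c(X|Z)=\inf\big\{\|X_0-Y_0\|^2:\ (X,Z,Y)\text{ jointly stationary},\ Y\text{ independent of }Z\big\}.
$$
The next theorem shows that this architecture loses nothing against arbitrary random labels and transport plans. It needs no densities and applies to discrete data as well.

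**Theorem 2.** Let $X$ be a free ergodic data field and let $R>0$.

1. For every $\varepsilon>0$, $X$ has a finite-valued factor $Z$ and an $\mathbb R^d$-valued factor $Y$ with the following properties:
   - $h(Z)<R$;
   - $Y$ is independent of $Z$ and is isomorphic to an i.i.d. field, possibly a constant one;
   - $X$ is a factor of $(Y,Z)$, so reconstruction is exact;
   - both the label and the transport are nearly optimal:
$$
\mathcal E(R)-\varepsilon\le c(X|Z)\le\|X_0-Y_0\|^2\le\mathcal E(R)+\varepsilon .
$$

2. The optimal value of factor discovery with finitely many labels converges:
$$
\lim_n\frac1{|\Lambda|}\sup\big\{C(X_\Lambda|U):\ U\text{ takes at most }e^{R|\Lambda|}\text{ values}\big\}=\mathcal E(R).
$$

*Proof.* See Appendix D. ∎

**Corollary 3 (Optimal weak Pinsker splitting).** For every $\varepsilon>0$, a free ergodic data field $X$ splits into two independent factors $Z$ and $Y$ that together determine it, where $h(Z)<\varepsilon$, $Y$ is isomorphic to an i.i.d. field, and
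$$\|X_0-Y_0\|^2\le\Delta(X)+\varepsilon .$$

*Proof.* Take $R$ small in Theorem 2 and apply Theorem 1. ∎

The constant $\Delta(X)$ cannot be lowered, even if $Y$ is allowed to be any noise field coupled with $X$.

### 3.2 Relation to autoencoders

An equivariant autoencoder with code $Z$ has best decoder $\mathbb E[X_0|Z]$. The variance it can explain at rate $R$ is
$$
\mathcal A(R)=\sup\big\{\operatorname{Var}\mathbb E[X_0|Z]:\ Z\text{ a finite-valued factor of }X,\ h(Z)<R\big\}.
$$

**Theorem 4.** Every data field satisfies $\mathcal A(R)\le\mathcal E(R)$. The equality $\mathcal A(0+)=\mathcal E(0+)$ holds if and only if
$$X=V+Y$$
for factors $V,Y$ of $X$ such that $h(V)=0$ and $Y$ is noise. Any such $V$ and $Y$ are independent.

*Proof.* See Appendix E. ∎

At vanishing rate, the two principles thus agree exactly on data that are a predictable signal plus independent additive noise. On all other data, the barycenter explains strictly more.

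## 4 Test cases

### 4.1 Hidden classes

Suppose a class $\Theta\in\{1,\dots,K\}$ is drawn with probabilities $p_i>0$. Given $\Theta=i$, let the data field $X$ be noise with law $P_i$. The $P_i$ are distinct but otherwise arbitrary. They may share their means, their covariances, or their marginals on any fixed window.

**Theorem 5.** In this model,
$$
\Delta(X)=\lim_n\frac{C(X_\Lambda|\Theta)}{|\Lambda|},\qquad \mathcal A(0+)=\operatorname{Var}\mathbb E[X_0|\Theta].
$$
Let $U_n$ be labels, conditionally independent of $\Theta$ given $X_{\Lambda}$, with $I(X_\Lambda;U_n)=o(|\Lambda|)$. Suppose they are asymptotically optimal, meaning that $C(X_\Lambda|U_n)/|\Lambda|\to\Delta(X)$. Then there are functions $f_n$ with
$$\mathbb P\big(f_n(U_n)=\Theta\big)\to1 .$$

*Proof.* See Appendix F. ∎

Such labels exist by Theorem 1 and a diagonal argument. So optimal factor discovery must find the class. If the class means are equal, an autoencoder of vanishing rate gains nothing by finding it.

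### 4.2 The Ising model

Let $X$ be the equal mixture of the plus and minus states $P_\pm$ of the planar Ising model below the critical temperature. Let $m_*\in(0,1)$ be the magnetization. Both states are noise [1].

For spins $x,y\in\{\pm1\}$ we have $|x-y|^2\ge2(x-y)$, with equality when $x\ge y$. Since $P_+$ stochastically dominates $P_-$, their squared transport distance per site is $4m_*$. The barycenter cost of two equally weighted measures is a quarter of their squared distance. Theorem 5 gives
$$\mathcal E(0+)=\Delta(X)=m_*,\qquad \mathcal A(0+)=m_*^2 .$$
In particular, the smallest squared error of a convolutional generator for this distribution is $m_*$.

### 4.3 Random walk in random scenery

Let $X_t\in\{\pm1\}^2$ record the step of a simple random walk and the color of the site it occupies, in an i.i.d. fair coloring of $\mathbb Z$. This process has trivial tail, and Kalikow [10] proved that it is not Bernoulli. Hence $\Delta(X)>0$, by (A4) in Appendix A.

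For a finite-valued factor $Z$, subadditivity of entropy along $k\mathbb Z$ gives
$$H(X_0|X_{-k},X_{-2k},\dots)\le k\,h(Z)+H(X_0|Z).$$
The left side tends to $H(X_0)$ as $k\to\infty$. So $I(X_0;Z)\to0$ uniformly as $h(Z)\to0$, and Pinsker's inequality gives
$$\mathcal A(0+)=0<\mathcal E(0+).$$
The barycenter detects structure in a process that has no predictable component at all.

### 4.4 Independent and Gaussian data

If $X$ is i.i.d., then $\mathcal E(R)=\mathcal E_1(R)$, a convex problem on a single site. Indeed, order the sites of $\Lambda$, let $I(X_\Lambda;U)\le R|\Lambda|$, and let $i$ be a uniform site. By the chain rule, $(i,U,X_{<i})$ carries at most $R$ nats about $X_i$. Lemma 7 below, applied with the barycenter for this label, gives $C(X_\Lambda|U)\le|\Lambda|\,\mathcal E_1(R)$.

If $X$ is Gaussian and $X_\Lambda$ has centered principal components $A_i$ of variances $\sigma_i^2$, then
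$$
|\Lambda|\,\mathcal E_n(R)=\max\Big\{\sum_i\sigma_i^2(1-e^{-2r_i}):\ r_i\ge0,\ \sum_i r_i\le R|\Lambda|\Big\}.
$$
For "$\ge$", observe each $A_i$ through Gaussian noise and use Lemma 6(c). For "$\le$", Lemma 7 and the chain rule reduce the claim to one coordinate $A\sim N(0,\sigma^2)$ with $I(A;U)=r$.

For that case we follow the argument of [4]. Write $A=S_U(G)$, with $S_U$ increasing and $G$ a standard normal independent of $U$. Integration by parts, Jensen's inequality and a change of variables give
$$\mathbb E[AG]\ge\mathbb ES_U'(G)\ge\exp\mathbb E\log S_U'(G)=\sigma e^{-r}.$$
Now take $Y=\sigma e^{-r}G$ in (2). Thus noisy principal components are optimal among all labels.

## 5 Conclusions

For stationary data, minimizing the variability of the barycenter separates what independent noise can generate from what it cannot. The contributions are:

1. An exact duality between latent variable discovery and generation from noise, which is also a formula for the distance from a stationary process to the Bernoulli processes.
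2. Nearly optimal equivariant maps with exact reconstruction at every rate, and with them a metrically optimal weak Pinsker theorem.
3. A necessary and sufficient condition for agreement with autoencoders at vanishing rate, and a recovery guarantee for hidden classes.

Three questions remain open:

1. *Effective maps.* The maps in Theorem 2 are only measurable. The proof bounds neither their receptive fields nor the sample size needed to learn them.
2. *Attainment.* It is not determined here when a nearest noise field exists.
3. *Data without symmetry.* One may ask whether a dimension-free analogue of (1) holds for arbitrary distributions, with concentrated measures in place of noise.

## References

[1] S. Adams. Følner independence and the amenable Ising model. *Ergodic Theory Dynam. Systems* 12 (1992).

[2] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011).

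[3] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128 (2018). arXiv:1705.00302.

[4] Y. Bai, X. Wu and A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inform. Theory* 69 (2023).

[5] R. Burton, M. Keane and J. Serafin. Residuality of dynamical morphisms. *Colloq. Math.* 84/85 (2000).

[6] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59 (2013).

[7] R. M. Gray. Time-invariant trellis encoding of ergodic discrete-time sources with a fidelity criterion. *IEEE Trans. Inform. Theory* 23 (1977).

[8] R. M. Gray, D. L. Neuhoff and D. S. Ornstein. Nonblock source coding with a fidelity criterion. *Ann. Probab.* 3 (1975).

[9] R. M. Gray, D. L. Neuhoff and P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3 (1975).

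[10] S. Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. of Math.* 115 (1982).

[11] Y. Katznelson and B. Weiss. Commuting measure-preserving transformations. *Israel J. Math.* 12 (1972).

[12] M. Z. Mao, R. M. Gray and T. Linder. Rate-constrained simulation and source coding IID sources. arXiv:1008.2008.

[13] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32 (1986).

[14] K. Marton and P. C. Shields. The positive-divergence and blowing-up properties. *Israel J. Math.* 86 (1994).

[15] D. S. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems.* Yale University Press, 1974.

[16] D. S. Ornstein and B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* 48 (1987).

[17] P. C. Shields. Almost block independence. *Z. Wahrsch. Verw. Gebiete* 49 (1979).

[18] E. G. Tabak and G. Trigila. Explanation of variability and removal of confounding factors from data through optimal transport. *Comm. Pure Appl. Math.* 71 (2018).

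[19] H. Yang and E. G. Tabak. Clustering, factor discovery and optimal transport. arXiv:1902.10288.

[20] H. Yang and E. G. Tabak. Conditional density estimation, latent variable discovery and optimal transport. arXiv:1910.14090.

# Appendices

## A Results used from ergodic theory

For (A1)–(A4) on $\mathbb Z^m$, see [11, 16].

**(A1) Rokhlin's lemma.** An *$(n,\eta)$-tiling* is a stationary random set $\tau\subset\mathbb Z^m$ whose tiles $v+\Lambda_n$, $v\in\tau$, are disjoint and cover the origin with probability at least $1-\eta$. For all $n$ and $\eta>0$, every free ergodic field has such a tiling as a factor.

The events $\{0\in\tau+w\}$, $w\in\Lambda$, are disjoint. So for any random variable $g\ge0$, we can replace $\tau$ by a translate such that
$$
\mathbb E[g;\,0\in\tau]\le\mathbb E g/|\Lambda|.
\tag{4}
$$

**(A2) Shannon–McMillan theorem.** If $Z$ is finite-valued and ergodic, and $p$ is the mass function of $Z_\Lambda$, then $-|\Lambda|^{-1}\log p(Z_\Lambda)\to h(Z)$ in probability.

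**(A3) Theorems of Sinai and Krieger.** A free ergodic field of positive entropy has nonconstant i.i.d. factors of arbitrarily small entropy. A free ergodic field of finite entropy is isomorphic to a finite-valued field.

**(A4) Ornstein's theorems.** I.i.d. fields of equal entropy, finite or infinite, are isomorphic. Every noise field is isomorphic to an i.i.d. field. The noise fields on a given finite alphabet are closed in the metric $\bar d$, which is the infimum of $\mathbb P(X_0\ne Y_0)$ over stationary couplings. A field generated by an increasing sequence of noise factors is noise.

It follows that $\Delta(X)=0$ only if $X$ is noise. Indeed, if $\Delta(X)=0$, each finite quantization of $X$ whose cell boundaries are null is a $\bar d$-limit of noise fields, and an increasing sequence of such quantizations generates $X$.

**(A5) Relative weak Pinsker theorem** [3, Theorems A and 15.1]. Let $X$ be free and ergodic, let $V$ be a free factor of finite entropy, and let $\delta>0$. Then $X$ has independent factors $W$ and $B$ such that $V$ is a factor of $W$, $h(W)<h(V)+\delta$, $B$ is i.i.d., and $X$ is a factor of $(W,B)$.

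## B Basic lemmas

If the data lie in a ball at each site, a projection shows that $Y$ in (2) may be taken to lie in the same ball at each site. We use this without comment.

**Lemma 6.**

(a) $\big|C(A|U)^{1/2}-C(A'|U)^{1/2}\big|\le\|A-A'\|$.

(b) $C(A|U)\le C(A|U,U')$, with equality if $A$ and $U'$ are conditionally independent given $U$. Also $C\big((A_i)_i\,|\,U\big)\ge\sum_iC(A_i|U)$.

(c) $\operatorname{Var}\mathbb E[A|U]\le C(A|U)$ and $\operatorname{Var}\mathbb E[X_0|Z]\le c(X|Z)$.

(d) If $X$ is replaced by a jointly stationary $X'$, the square roots of $\mathcal E_n(R)$, $\Delta(X)$, $c(X|Z)$ and the right side of (3) change by at most $\|X_0-X_0'\|$.

*Proof.* Parts (a) and (b) follow from the two forms of (2). For (c), if $Y$ is independent of $U$, then $\|A-Y\|\ge\|\mathbb E[A|U]-\mathbb EY\|$; the same argument applies to $c$.

For (d), draw a label of $X_\Lambda$ conditionally independently of $X'$ given $X_\Lambda$, so that $I(X'_\Lambda;U)\le I(X_\Lambda;U)$. Stationary couplings are glued by conditional independence in the same way. Then use the triangle inequality, and exchange the roles of $X$ and $X'$. ∎

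**Lemma 7 (Sequential coupling, after [13]).**

(a) Let $A_1,\dots,A_N$ be random vectors, $U$ a label and $\mu_1,\dots,\mu_N$ laws. There are $Y_i\sim\mu_i$ such that $U,Y_1,\dots,Y_N$ are independent and
$$\|A_i-Y_i\|^2=\mathbb E\,W_2^2\big(\mathcal L(A_i|U,A_{<i}),\mu_i\big).$$

(b) If $\zeta=(\zeta_1,\dots,\zeta_N)$ has independent coordinates, there is a copy $\zeta'$, independent of $U$, with
$$\mathbb E\,\#\{i:\zeta_i\ne\zeta_i'\}\le\sqrt{N\,I(\zeta;U)/2}.$$

*Proof.* Draw $Y_i$ given $(U,A_{\le i})$ from an optimal plan between $\mathcal L(A_i|U,A_{<i})$ and $\mu_i$, using fresh randomness. Given $(U,A_{<i},Y_{<i})$, the variable $Y_i$ has law $\mu_i$. This proves (a).

For (b), do the same with maximal couplings and $\mu_i=\mathcal L(\zeta_i)$. Pinsker's inequality gives $\mathbb P(\zeta_i\ne\zeta_i')\le\sqrt{I(\zeta_i;U,\zeta_{<i})/2}$. These informations sum to $I(\zeta;U)$, and Cauchy–Schwarz finishes the proof. ∎

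**Lemma 8 (Soft covering; see [6]).** Suppose $\mathcal L(A,Y)$ has density $q$ with respect to $\mathcal L(A)\otimes\mathcal L(Y)$. Let $y_1,\dots,y_M$ be independent samples of $Y$. For every $t>0$,
$$
\mathbb E\,d_{TV}\Big(\frac1M\sum_i\mathcal L(A|Y=y_i),\ \mathcal L(A)\Big)\le\mathbb P\big(q(A,Y)>t\big)+\frac12\sqrt{t/M}.
$$

*Proof.* Split $q=q1_{q\le t}+q1_{q>t}$. At each value of $A$, the sample average of the first part has variance at most $t/M$. The sample average of the second part has expected $L^1$ deviation from its mean at most $2\,\mathbb P(q(A,Y)>t)$. Total variation is half the $L^1$ distance. ∎

**Lemma 9 (Passage to stationary couplings).**

(a) If $X$ and $Y$ are bounded fields and $Y$ is noise, then
$$\Delta(X)\le\liminf_nW_2^2\big(\mathcal L(X_\Lambda),\mathcal L(Y_\Lambda)\big)/|\Lambda|.$$

(b) If $X$ is a data field, $Z$ is finite-valued and $(X,Z)$ is stationary, then
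$$c(X|Z)=\lim_n\frac{C(X_\Lambda|Z_\Lambda)}{|\Lambda|}=\sup_n\frac{C(X_\Lambda|Z_\Lambda)}{|\Lambda|}.$$
In particular, $c(X|Z)\le\sup_n\mathcal E_n(R)$ whenever $h(Z)<R$.

*Proof.* Take optimal couplings on $\Lambda$, extend them by constants outside $\Lambda$, and average their laws over the shifts that move a site of $\Lambda$ to the origin. The state space is compact, so weak limit points exist. They are stationary, have the required marginals, and have the limiting cost per site. This proves (a).

In (b), restricting a stationary $Y$ to $\Lambda$ gives $C(X_\Lambda|Z_\Lambda)\le|\Lambda|\,c(X|Z)$. For the reverse inequality in the limit, assume by Lemma 6 that $X$ is bounded, and average the minimizers of (2) as above. On a window contained in $\Lambda$, the variables $Y$ and $Z$ are independent, and the law of $Z$ does not depend on the window's position. Independence therefore survives the averaging and the limit.

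The last claim follows from $I(X_\Lambda;Z_\Lambda)\le H(Z_\Lambda)$. ∎

## C Proof of Theorem 1

**The limit.** The box $\Lambda_n$ contains $\lfloor n/k\rfloor^m$ disjoint translates of $\Lambda_k$. Label them conditionally independently given $X$, using one rule that is admissible for $\mathcal E_k(R)$. The information in the joint label is at most the sum of the individual informations. Its cost is at least the sum of the individual costs, by Lemma 6(b). Hence $\liminf_n\mathcal E_n(R)\ge\mathcal E_k(R)$ for every $k$.

Choosing between two labels by an independent coin, and recording the coin, averages the informations and at least averages the costs. This proves part 1. Since $\mathcal E\le\operatorname{Var}X_0$, the function $\mathcal E$ is continuous on $(0,\infty)$.

**Cheap labels explain nothing about noise.** Write $\mathcal E^Y$ for the function associated with a data field $Y$. We claim that
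$$
\mathcal E^Y(0+)=0\quad\text{if }Y\text{ is noise}.
\tag{5}
$$
By Lemma 6(d), we may assume that $|Y_0|\le b$ and that $Y_0$ depends only on $(\zeta_v)_{|v|_\infty\le r}$, where $\zeta$ is i.i.d. Let $\Lambda^+$ be the $r$-neighborhood of $\Lambda$. Draw an admissible label $U$ conditionally independently of $\zeta$ given $Y_\Lambda$, so that $I(\zeta_{\Lambda^+};U)\le R|\Lambda|$.

Apply Lemma 7(b) and compute $Y'$ from $\zeta'$. Then $Y'$ is independent of $U$, and each changed input affects at most $(2r+1)^m$ outputs. Letting $n\to\infty$ gives
$$\mathcal E^Y(R)\le4b^2(2r+1)^m\sqrt{R/2}.$$
This proves (5). With Lemma 6(d), it yields $\mathcal E(0+)\le\Delta(X)$.

**A generator built from barycenters.** The inequality "$\le$" in (3) is immediate from (2). For the two remaining inequalities, Lemma 6(d) lets us assume that $X$ takes values in a finite set $\Sigma$, with $|X_0|\le b$.

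Fix $0\le R<R'$ and choose $\eta>0$ so small that
$$R+\eta+2\eta\log|\Sigma|\le(1-2\eta)R'.$$
Let $h=h(X)$, and choose $Q=\Lambda_k$ with $H(X_Q)\le(h+\eta)|Q|$.

A label $U'$ with $I(X_Q;U')\le R'|Q|$ corresponds to a probability measure $\Omega$ on the simplex of laws on $\Sigma^Q$. The constraints are that $\Omega$ has mean $\mathcal L(X_Q)$ and that $\int H(p)\,d\Omega(p)\ge H(X_Q)-R'|Q|$. These $\Omega$ form a compact convex set. So do the laws $\mu$ on configurations over $Q$ that are bounded by $b$ at each site.

The function $\int W_2^2(p,\mu)\,d\Omega(p)$ is continuous, affine in $\Omega$ and convex in $\mu$. By Sion's minimax theorem, a single $\mu$ satisfies
$$
\mathbb E\,W_2^2\big(\mathcal L(X_Q|U'),\mu\big)\le|Q|\,\mathcal E(R')\quad\text{whenever }I(X_Q;U')\le R'|Q|.
\tag{6}
$$

Let $\tau$ be a $(k,\eta)$-tiling that is a factor of an i.i.d. field. Define $Y$ by placing independent samples of $\mu$ on the tiles and $0$ elsewhere. Then $Y$ is noise.

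Now let $I(X_\Lambda;U)\le R|\Lambda|$, and take $\tau$ independent of $(X,U)$. Condition on $\tau$, and let $A_1,\dots,A_N$ be the restrictions of $X$ to the tiles contained in $\Lambda$. By the ergodic theorem, $N|Q|\ge(1-2\eta)|\Lambda|$ with probability tending to one. For such $\tau$,
$$H(A_1,\dots,A_N|U)\ge H(X_\Lambda|U)-2\eta|\Lambda|\log|\Sigma|\ge(h-R-2\eta\log|\Sigma|)\,|\Lambda|.$$
Therefore
$$
\sum_iI(A_i;U,A_{<i})=N\,H(X_Q)-H(A_1,\dots,A_N|U)\le(R+\eta+2\eta\log|\Sigma|)\,|\Lambda|\le R'N|Q|.
$$
Each $A_i$ has law $\mathcal L(X_Q)$. So if $i$ is a uniform index, $(i,U,A_{<i})$ is a label for $A_i$ to which (6) applies. Lemma 7(a) then gives i.i.d. $Y_i\sim\mu$, independent of $U$, with
$$\sum_i\|A_i-Y_i\|^2\le|\Lambda|\,\mathcal E(R').$$

Fill the remaining sites independently, according to the law of $Y$ given $\tau$. For the exceptional $\tau$, fill all sites in this way. The result is a copy of $Y_\Lambda$ that is independent of $U$. Hence, uniformly in $U$,
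$$
|\Lambda|^{-1}\,\mathbb E\,W_2^2\big(\mathcal L(X_\Lambda|U),\mathcal L(Y_\Lambda)\big)\le\mathcal E(R')+8b^2\eta+o(1).
$$
For $R>0$, let $\eta\to0$ and then $R'\downarrow R$ to obtain (3). For $R=0$, take $U$ constant and use Lemma 9(a). This gives $\Delta(X)\le\mathcal E(R')$ for every $R'>0$, which completes part 3. ∎

## D Proof of Theorem 2

We first construct the label and then the transport.

**Lemma 10.** Let $X$ be a free ergodic data field and let $R,\varepsilon>0$. Then $X$ has a finite-valued factor $V$ with $h(V)<R$ and $c(X|V)\ge\mathcal E(R)-\varepsilon$.

*Proof.* Fix $R'<R$, a finite quantization $\tilde X$ of $X$, a box $Q=\Lambda_k$, and a label $U$ with $I(\tilde X_Q;U)\le R'|Q|$. By continuity of $\mathcal E$ and Lemma 6(d), it suffices to find a finite-valued factor $V$ of $X$ with $h(V)<R$ and
$$c(\tilde X|V)\ge C(\tilde X_Q|U)/|Q|-\varepsilon.$$
We may assume that $U$ is finite-valued. Indeed, replace it by the cell containing $\mathcal L(\tilde X_Q|U)$ in a fine partition of the simplex. This adds no information and changes the cost arbitrarily little.

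*Step 1: a random stationary label.* Let $\sigma$ be a $(k,\eta)$-tiling that is a factor of an i.i.d. field independent of $X$. For $v\in\sigma$, draw $V^*_v$ from $\tilde X_{v+Q}$ by the rule that defines $U$, with independent randomness at each $v$. Put $V_v^*=\varnothing$ elsewhere.

The pair $(\tilde X,V^*)$ is ergodic, being a factor of the product of an ergodic field and an i.i.d. field. Moreover,
$$I(\tilde X_\Lambda;V^*_\Lambda)\le I(\tilde X;V^*_\Lambda\,|\,\sigma)\le\mathbb E|\sigma\cap\Lambda|\cdot R'|Q|\le R'|\Lambda|.$$
Let $q$ be the density of $\mathcal L(\tilde X_\Lambda,V^*_\Lambda)$ with respect to the product of its marginals. Apply (A2) to $\tilde X$, to $V^*$ and to the pair. It shows that $|\Lambda|^{-1}\log q(\tilde X_\Lambda,V^*_\Lambda)$ converges in probability to a constant that is at most $R'$.

*Step 2: a block code.* Let $\Lambda^\circ=\{v:v+Q\subset\Lambda\}$ and fix $\delta>0$. Call a pair of configurations $(x,u)$ on $\Lambda$ *good* if the empirical law of $(x_{v+Q},u_v)$, $v\in\Lambda^\circ$, is within $\delta$ of $\mathcal L(\tilde X_Q,V_0^*)$ in total variation. By the ergodic theorem, $(\tilde X_\Lambda,V^*_\Lambda)$ is good with probability tending to one.

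Fix $R''\in(R',R)$ and sample $M=\lfloor e^{R''|\Lambda|}\rfloor$ codewords from $\mathcal L(V^*_\Lambda)$. Pick one of them, $u$, uniformly, and draw $x$ from $\mathcal L(\tilde X_\Lambda|V_\Lambda^*=u)$. On average over the codebook, $(x,u)$ is good with probability $1-o(1)$. By Lemma 8 with $t=e^{(R'+R'')|\Lambda|/2}$, the law of $x$ is on average within $o(1)$ of $\mathcal L(\tilde X_\Lambda)$.

So for large $n$ there are a codebook and a map $\phi$ into it such that $(\tilde X_\Lambda,\phi(\tilde X_\Lambda))$ is good with probability at least $1-\delta$. In every codeword, replace the symbols outside $\Lambda^\circ$ by $\varnothing$.

*Step 3: a stationary code.* Take an $(n,\delta)$-tiling $\tau$ that is a factor of $X$. Translate it so that (4) holds for the indicator of the event that $(\tilde X_\Lambda,\phi(\tilde X_\Lambda))$ is not good. Let $V$ equal $\phi(\tilde X_{v+\Lambda})$ on each tile $v+\Lambda$, and $\varnothing$ elsewhere.

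The field $V$ is determined by $\tau$ and one codeword index per tile. Hence $h(V)\le R''+o(1)<R$ for large $n$. Summing over the position of the origin in its tile shows that $\mathcal L(\tilde X_Q,V_0)$ is within $O(\delta)+o(1)$ of $\mathcal L(\tilde X_Q,V_0^*)$.

The boxes $v+Q$ with $V_v\ne\varnothing$ are disjoint. So every jointly stationary $Y$ independent of $V$ satisfies
$$
\|\tilde X_0-Y_0\|^2\ge\mathbb E\big[|\tilde X_Q-Y_Q|^2;V_0\ne\varnothing\big]\ge\min_\mu\sum_{u\ne\varnothing}\mathbb P(V_0=u)\,W_2^2\big(\mathcal L(\tilde X_Q|V_0=u),\mu\big).
$$
The right side is continuous in $\mathcal L(\tilde X_Q,V_0)$, because the alphabets are finite and $\mu$ may be restricted to a bounded set. With $V^*$ in place of $V$, it equals
$$\mathbb P(0\in\sigma)\,C(\tilde X_Q|U)\ge(1-\eta)\,C(\tilde X_Q|U)/|Q|.$$
Choose $\eta$ small, then $\delta$ small, then $n$ large. ∎

In the next two lemmas, $W$ is a field, $B$ is an i.i.d. field independent of $W$, and the data field $X$ is a factor of $(W,B)$. Put $\gamma=c(X|W)^{1/2}$. The first lemma says that a little information added to $W$ explains little more.

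**Lemma 11.** For every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and every discrete $G$ with $H(G)\le\delta|\Lambda|$,
$$C(X_\Lambda|W,G)\le(\gamma+4\eta)^2|\Lambda|.$$

*Proof.* Choose a factor $X'$ of $(W,B)$ with $\|X_0-X_0'\|\le\eta$ and $|X_0'|\le b$, such that $X_0'$ depends only on $W$ and $(B_v)_{|v|_\infty\le r}$. Let $Q=\Lambda_k$, and place translates $Q_1,\dots,Q_N$ of it in $\Lambda$ on a grid of spacing $k+2r$. Fix $k$ so large that, for all large $n$, they miss at most $\eta^2|\Lambda|/b^2$ sites.

Given $W$, the vectors $X'_{Q_i}$ are independent. Each satisfies
$$C(X'_{Q_i}|W)\le|Q|\,c(X'|W)\le|Q|(\gamma+\eta)^2.$$
Apply Lemma 7(a) with their barycenters. It gives $Y_1,\dots,Y_N$, bounded by $b$ at each site and independent of each other and of $W$, with
$$\sum_i\|X'_{Q_i}-Y_i\|^2\le(\gamma+\eta)^2|\Lambda|.$$

Now $I\big((Y_i)_i;W,G\big)=I\big((Y_i)_i;G\,|\,W\big)\le\delta|\Lambda|$. Lemma 7(b) gives $(Y_i')_i$, independent of $(W,G)$, with
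$$\sum_i\|Y_i-Y_i'\|^2\le4b^2|Q|\sqrt{N\delta|\Lambda|/2}\le4b^2|\Lambda|\sqrt{\delta|Q|/2}.$$
This is at most $\eta^2|\Lambda|$ if $\delta$ is small. Extend $Y'$ by zero and add the four errors. ∎

**Lemma 12.** For every $\varepsilon>0$, the pair $(W,B)$ has an $\mathbb R^d$-valued factor $Y$ such that $Y$ is independent of $W$, $Y$ is isomorphic to an i.i.d. field, $B$ is a factor of $(W,Y)$, and
$$\|X_0-Y_0\|^2\le c(X|W)+\varepsilon .$$

*Proof.* If $B$ is constant, then $c(X|W)=\operatorname{Var}X_0$ and $Y\equiv\mathbb EX_0$ works. Otherwise, fix $\eta>0$ and take $\delta$ from Lemma 11.

*Step 1: recoding $B$.* By (A4), we may assume that $B_v=(\alpha_v,\xi_v,\xi_v')$ has three independent components, with the following properties:

- $\alpha$ and $\xi$ are finite-valued and nonconstant, and $H(\alpha_0)\le\delta/2$;
- $X_0$ is within $\eta$ in $L^2$ of a bounded function of $W$ and finitely many $(\alpha_v,\xi_v)$.

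If $B$ has finite entropy, take $\xi'$ constant. If it has infinite entropy, let $\xi_v$ consist of sufficiently many leading digits of a uniform variable, and $\xi'_v$ of the remaining digits.

Let $b$ bound the approximating function. Apply this function at the sites whose window lies in $\Lambda$, and put $0$ at the other sites. For large $n$, this gives a vector $A$, determined by $(W,\alpha_\Lambda,\xi_\Lambda)$, with $\|A-X_\Lambda\|\le2\eta|\Lambda|^{1/2}$.

Let $\kappa$ be the type of $\xi_\Lambda$, that is, its list of symbol counts. Number the configurations of each type, and let $J$ be the number of $\xi_\Lambda$. Given $(W,\alpha,\kappa)$, the index $J$ is uniform. Put
$$G=(\alpha_\Lambda,\ \kappa,\ J\bmod n).$$
Then $H(G)\le\delta|\Lambda|/2+O(\log n)$. For large $n$, Lemmas 11 and 6(a) give
$$
C(A|W,G)\le(\gamma+6\eta)^2|\Lambda|.
\tag{7}
$$
Let $\mu$ be a barycenter for this problem, bounded by $b$ at each site.

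*Step 2: from transport plans to permutations.* Fix a type that contains at least two different symbols. Its class has $M\ge|\Lambda|\ge n$ elements. Write $s$ for a value of $(W,\alpha_\Lambda)$, and $a(s,j)$ for the value of $A$ at the $j$-th configuration of the class. Sample $y_1,\dots,y_M$ independently from $\mu$.

Fix $s$ and a residue class $D\subset\{1,\dots,M\}$ modulo $n$, so that $|D|\le2M/n$. Couple a uniform $J\in D$ with $\hat Y\sim\mu$ so that $(a(s,J),\hat Y)$ is an optimal plan, and call its cost $e(s,D)$. The law of $(J,\hat Y)$ has density at most $|D|$ with respect to the product of its marginals.

Choose $i$ uniformly in $\{1,\dots,M\}$ and draw $j$ from $\mathcal L(J|\hat Y=y_i)$. On average over the sample, $|a(s,j)-y_i|^2$ has mean $e(s,D)$. By Lemma 8 with $t=2M/n$, the law of $j$ is on average within $n^{-1/2}$ of the uniform law on $D$. A maximal coupling makes $j$ exactly uniform on $D$, at an average extra cost of at most $4b^2|\Lambda|n^{-1/2}$.

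Mix these couplings over $D$ with weights $|D|/M$. Both $i$ and $j$ are then uniform on $\{1,\dots,M\}$. By Birkhoff's theorem on doubly stochastic matrices, some permutation does at least as well. Thus for every $s$,
$$
\mathbb E_{y}\min_{\pi}\frac1M\sum_j|a(s,j)-y_{\pi(j)}|^2\le\sum_D\frac{|D|}{M}\,e(s,D)+\frac{4b^2|\Lambda|}{\sqrt n}.
$$
Integrate over $s$, and fix one sample $y_1,\dots,y_M$ that satisfies the integrated bound. This sample does not depend on $s$. For each $s$, take the lexicographically first minimizing permutation.

Do this for every such type. The constant configurations have total probability $o(1)$, and we assign them the point $0$. We obtain a map $F$ from configurations of $\xi_\Lambda$ to $(\mathbb R^d)^\Lambda$, and type-preserving permutations $\pi_s$ of these configurations, with
$$\big\|A-F(\pi_{W,\alpha_\Lambda}\xi_\Lambda)\big\|^2\le C(A|W,G)+o(|\Lambda|).$$
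Put $g=|X_\Lambda-F(\pi_{W,\alpha_\Lambda}\xi_\Lambda)|^2$. By (7), we can fix $n$ such that
$$\mathbb Eg\le(\gamma+9\eta)^2|\Lambda|.$$

*Step 3: the stationary map.* Take a tiling $\tau$ by translates of $\Lambda$ that is a factor of $\alpha$. Make the uncovered probability so small that $|X_0|^2$ has integral at most $\eta$ over every event of that probability. Translate $\tau$ so that (4) holds for $g$.

On each tile $v+\Lambda$, apply to $\xi_{v+\Lambda}$ the permutation determined by $\alpha_{v+\Lambda}$ and the shift of $W$ by $v$. Leave $\xi$ unchanged elsewhere, and call the result $\tilde\xi$. Type-preserving permutations preserve the i.i.d. law. So given $(W,\alpha,\xi')$, the field $\tilde\xi$ has the law of $\xi$.

Therefore $\tilde B=(\alpha,\tilde\xi,\xi')$ is i.i.d. and independent of $W$. Since $(W,\alpha)$ determines the tiles and the permutations, $B$ is a factor of $(W,\tilde B)$.

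Let $Y^\circ$ equal $F(\tilde\xi_{v+\Lambda})$ on each tile and $0$ elsewhere. It is a finite-valued factor of $\tilde B$ alone, and
$$\|X_0-Y^\circ_0\|^2\le\mathbb E[g;0\in\tau]+\eta\le(\gamma+9\eta)^2+\eta .$$

Finally, let $\iota$ be a Borel injection from the alphabet of $\tilde B$ into a ball about $0$ in $\mathbb R^d$. Take the radius less than $\eta$ and less than a third of every gap between values of $Y^\circ$. Put $Y_v=Y_v^\circ+\iota(\tilde B_v)$. Then $Y_v$ determines $\tilde B_v$, so $Y$ is isomorphic to $\tilde B$. Taking $\eta$ small proves the lemma. ∎

**Proof of part 1.** Take $V$ from Lemma 10. We enlarge it to a free factor of entropy less than $R$. If $h(X)>0$, adjoin a nonconstant i.i.d. factor of small entropy, using (A3). If $h(X)=0$, use $X$ itself.

Apply (A5) to obtain $W$ and $B$ with $h(W)<R$. By (A3), $W$ can be recoded invertibly as a finite-valued field $Z$. Since $V$ is a factor of $Z$, Lemma 9(b) gives
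$$\mathcal E(R)-\varepsilon\le c(X|V)\le c(X|Z)\le\mathcal E(R).$$
Lemma 12 now supplies $Y$.

**Proof of part 2.** The upper bound follows from $I(X_\Lambda;U)\le H(U)$.

For the lower bound, take $Z$ from part 1. By (A2), $Z_\Lambda$ lies with probability $1-o(1)$ in a set of at most $e^{R|\Lambda|}-1$ configurations. Let $U=Z_\Lambda$ on this event and $U=*$ otherwise.

Let $X'$ be a bounded truncation of $X$, and let $Y$ be optimal for $C(X'_\Lambda|U)$. On the event $U=*$, replace $Y$ by an independent copy. The result is independent of $Z_\Lambda$, so
$$C(X'_\Lambda|Z_\Lambda)\le C(X'_\Lambda|U)+o(|\Lambda|).$$
Remove the truncation by Lemma 6(a). Lemma 9(b) then gives
$$\liminf_nC(X_\Lambda|U)/|\Lambda|\ge c(X|Z)\ge\mathcal E(R)-\varepsilon.\qquad∎$$

## E Proof of Theorem 4

The inequality $\mathcal A\le\mathcal E$ follows from Lemmas 6(c) and 9(b).

Suppose $X=V+Y$, with $h(V)=0$ and $Y$ noise. Let $Z$ be a finite quantization of $V$, and let $Y'$ be a bounded truncation of $Y$. By (5) and Lemma 9(b), $C(Y'_\Lambda|Z_\Lambda)=0$ for all $n$. Hence $Y$ and $V$ are independent, and so both are square-integrable.

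Refining the quantization gives $\mathcal A(0+)\ge\operatorname{Var}\mathbb E[X_0|V]=\operatorname{Var}V_0$. Comparing $X$ with the noise field $Y+\mathbb EV_0$ gives $\Delta(X)\le\operatorname{Var}V_0$. By Theorem 1, $\mathcal A(0+)=\mathcal E(0+)$.

Conversely, suppose $\mathcal A(0+)=\Delta(X)$, and assume $\mathbb EX_0=0$. Choose finite-valued factors $Z^j$ with $h(Z^j)<2^{-j}$ such that $V_v^j=\mathbb E[X_v|Z^j]$ satisfies $\|V^j_0\|^2\to\Delta(X)$.

Fix $\varepsilon>0$ and a noise field $Y$ coupled with $X$ so that $\|X_0-Y_0\|^2\le\Delta(X)+\varepsilon$. By Lemmas 6(c) and 9(b) and by (5),
$$\operatorname{Var}\mathbb E[Y_0|Z^j]\le\mathcal E^Y(2^{-j})\to0 .$$
Since $V^j_0$ is centered and determined by $Z^j$, it follows that $\mathbb E\langle Y_0,V_0^j\rangle\to0$. Thus
$$
\|X_0-Y_0-V_0^j\|^2=\|X_0-Y_0\|^2-\|V_0^j\|^2+2\,\mathbb E\langle Y_0,V_0^j\rangle\le\varepsilon+o(1).
\tag{8}
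$$
The sequence $V_0^j$ does not depend on $\varepsilon$, so (8) shows that it is Cauchy in $L^2$. The limiting field $V$ is a factor of $(Z^i)_{i\ge j}$ for every $j$. Hence $h(V)\le2^{1-j}$ for every $j$, and $h(V)=0$. Passing to the limit in (8) gives $\Delta(X-V)=0$, so $X-V$ is noise by (A4). ∎

## F Proof of Theorem 5

The $P_i$ are distinct ergodic laws. So $\Theta$, viewed as a field constant in $v$, is a factor of $X$ of entropy zero. By Lemma 9(b) and Theorem 1,
$$c_*:=\lim_n\frac{C(X_\Lambda|\Theta)}{|\Lambda|}=\sup_n\frac{C(X_\Lambda|\Theta)}{|\Lambda|}\le\Delta(X).$$
Let $\mathcal E^i$ be the function associated with $P_i$, and put $\omega(R)^2=\sum_ip_i\,\mathcal E^i(R/p_i)$. By (5), $\omega(0+)=0$.

**The autoencoder.** If $h(Z)<R$, then $Z$ has entropy less than $R/p_i$ given $\Theta=i$. Apply Lemmas 6(c) and 9(b) within each class to get
$$\operatorname{Var}\mathbb E[X_0|Z]\le\operatorname{Var}\mathbb E[X_0|Z,\Theta]\le\operatorname{Var}\mathbb E[X_0|\Theta]+\omega(R)^2.$$
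The choice $Z=\Theta$ gives the matching lower bound on $\mathcal A(0+)$.

**The optimal value.** Let $I(X_\Lambda;U)\le R|\Lambda|$, with $U$ conditionally independent of $\Theta$ given $X_\Lambda$. Then $I(X_\Lambda;U\,|\,\Theta=i)\le R|\Lambda|/p_i$.

Within each class $i$, transport $X_\Lambda$ to its barycenter for $U$. Then transport that barycenter optimally to $P_i^\Lambda$, the marginal of $P_i$ on $\Lambda$. The second move costs no more than the first. We obtain a vector $X'$ whose law given $(\Theta,U)$ is $P_\Theta^\Lambda$, with
$$
\|X_\Lambda-X'\|\le2\,\omega(R)\,|\Lambda|^{1/2}.
\tag{9}
$$
By Lemma 6(b), $C(X'|U)\le C(X'|\Theta)\le c_*|\Lambda|$. Hence $\mathcal E(R)^{1/2}\le c_*^{1/2}+2\omega(R)$, and Theorem 1 gives $\Delta(X)=c_*$.

**Recovery of the class.** Fix $i\ne j$. Let $t=t_{ij}$ be the total mass of the minimum of the two measures $\mathbb P(\Theta=i,U\in\cdot)$ and $\mathbb P(\Theta=j,U\in\cdot)$.

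Define a label $L$ from $(\Theta,U)$ and fresh randomness. It equals $*$ on this common part of classes $i$ and $j$, and equals $\Theta$ otherwise. Then $\mathbb P(L=*)=2t$. Given $L=*$, the class is uniform on $\{i,j\}$ and independent of $U$. So $X'$ and $U$ are conditionally independent given $L$, and $C(X'|U)\le C(X'|L)$.

For a finite label with weights $q_l$, the multimarginal formula of [2, §4] expresses the cost as
$$\|X'\|^2-\max\Big\|\sum_lq_lA_l\Big\|^2,$$
where the maximum runs over couplings $(A_l)$ of the conditional laws. Take an optimal coupling for $\Theta$. For $L$, add a vector $A_*$ equal to $A_i$ or $A_j$ according to an independent fair coin. The weighted sum becomes $\sum_lp_lA_l\pm t(A_i-A_j)$, with an independent fair sign. Therefore
$$
C(X'|U)\le C(X'|L)\le c_*|\Lambda|-t^2\,W_2^2(P_i^\Lambda,P_j^\Lambda).
\tag{10}
$$

The laws $P_i$ and $P_j$ differ on some box, and $W_2^2$ is superadditive over disjoint translates of that box. So $\liminf_nW_2^2(P_i^\Lambda,P_j^\Lambda)/|\Lambda|>0$.

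For the labels $U_n$, we may take $R=R_n\to0$. Then (9) and Lemma 6(a) give $C(X'|U_n)/|\Lambda|\to c_*$, and (10) forces $t_{ij}\to0$ for every pair $i\neq j$. The maximum a posteriori estimate of $\Theta$ from $U_n$ errs with probability at most $\sum_{i<j}t_{ij}$, which tends to zero. ∎
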